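\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\medskip}
\def\p{{\rm P}}
\def\np{{\rm NP}}
\def\poly{{\rm poly}}
\def\cost{{\rm cost}}
\def\cov{{\rm cov}}
\def\D{{\cal D}}
\def\F{{\mathbb F}}
\def\vlive{{\sf live}}
\def\vval{{\sf val}}
\def\vpass{{\sf pass}}
\def\vsat{{\sf sat}}
\def\vseen{{\sf seen}}

\title{Approximate Compilability of Abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liberatore and Schaerf proved that preprocessing the theory does not make
abduction tractable, unless the polynomial hierarchy collapses. They
suggested that it might still help in approximating the best explanation.
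We show that it does, and determine by how much. A theory of size $N$ that
is consistent with the set of all hypotheses has a polynomial-size
compilation that yields explanations within a factor $O(\sqrt N)$ of the
minimum. Our main result is that this exponent is optimal, already for
acyclic definite Horn theories: ratio $N^{1/2-\epsilon}$ is impossible
unless $\np\subseteq\p/\poly$. Without preprocessing, even ratio
$N^{1-\epsilon}$ is impossible on these theories unless $\p=\np$.
Assuming that \np\ requires circuits of size $2^{\Omega(n)}$, we also
determine what exponential compilation can achieve as a function of the
number of observable variables, up to a logarithmic factor in the
exponent. The same construction characterizes what weighted definite Horn
abduction can express in polynomial size: up to scaling and a factor
$1\pm\epsilon$, its cost functions are exactly the monotone subadditive
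functions whose upper bounds can be verified in $\np/\poly$.
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

Abduction looks for assumptions that, together with a theory, account for
an observation. In diagnosis the theory describes a device, the
assumptions are its possible faults, and the observation is a set of
symptoms. Many sets of faults may account for the same symptoms, and the
small ones are usually preferred. The device is known long before it
fails, so it makes sense to work on the theory in advance, in the hope of
answering quickly once the symptoms arrive.

\begin{example}
\label{heating}
A building has a boiler and two rooms, each with its own valve. Room $i$
is cold ($c_i$) if its valve is stuck ($v_i$) or the boiler is off ($b$):
\[
T=\{v_1\to c_1,\ v_2\to c_2,\ b\to c_1,\ b\to c_2\}.
\]
A simple form of preprocessing is to store one smallest explanation of
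each symptom, say $\{v_1\}$ for $c_1$ and $\{v_2\}$ for $c_2$. When both
rooms are cold we return the union $\{v_1,v_2\}$. This is an explanation,
but it is twice as large as the best one, $\{b\}$. With $m$ rooms it may
be $m$ times as large. A table with an entry for each set of symptoms
avoids the loss, but it has $2^m$ entries.
\end{example}

The question is what lies between these two extremes. The complexity of
propositional abduction was analyzed by Eiter and Gottlob~\cite{EG}.
Methods for proving that preprocessing does not help were developed by
Selman and Kautz~\cite{SK} and by Cadoli {\em et al.}~\cite{CDLS}.
Liberatore and Schaerf~\cite{LS} applied them to abduction, and found that
the exact problems remain as hard as they are without preprocessing. Their
paper ends with four directions for further work: approximation,
exponential compilation, incomplete compilation, and a characterization of
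what abduction can express. Their reductions do not settle the first. In
the definite Horn case, for instance, they force so many new hypotheses
into every explanation that the resulting instances are trivial to
approximate within a factor of two.

This paper addresses all four directions for explanations of minimum size
or weight. We consider theories that are consistent with the set of all
hypotheses; every definite Horn theory is of this kind. Let $N$ be the
size of the part known in advance, and $m\le N$ the number of variables
that can be observed.

\begin{description}
\item[Approximation.] A compilation of polynomial size achieves ratio
$O(\sqrt m)$, hence $O(\sqrt N)$. Even for acyclic definite Horn theories,
none achieves $N^{1/2-\epsilon}$ unless $\np\subseteq\p/\poly$
(Theorem~\ref{main}). Without compilation, ratio $N^{1-\epsilon}$ is
impossible for these theories unless $\p=\np$ (Theorem~\ref{nocomp}).
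Thus, if $\np\not\subseteq\p/\poly$, preprocessing lowers the exponent of
the best ratio from $1$ to exactly $1/2$.

\item[Exponential compilation.] For $2\le r\le\sqrt m$, ratio $r$ is
achieved with size $2^{O((m/r^2)\log r)}\poly(N)$. If \np\ requires
circuits of size $2^{\Omega(n)}$, then size or on-line time
$2^{\Omega(m/r^2)}$ is necessary on theories of size $\poly(m)$, whenever
$m/r^2$ exceeds a constant multiple of $\log m$
(Corollary~\ref{tradeoff}).

\item[Incomplete compilation.] For definite Horn theories the threshold
does not move if the compiler, given an arbitrary distribution of
observations, only has to succeed on an inverse polynomial fraction of
them (Theorem~\ref{incomplete}).

\item[Expressibility.] Up to scaling and a factor $1\pm\epsilon$, small
weighted definite Horn theories express exactly the monotone subadditive
cost functions whose upper bounds are recognized by small nondeterministic
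circuits (Theorem~\ref{express}).
\end{description}

The upper bounds are the easy part, and their idea is not new. It appears
in the work of Jia {\em et al.}~\cite{JLNRS} on universal set cover.
Sketches of subadditive functions with ratio $\tilde O(\sqrt m)$ were
given by Badanidiyuru {\em et al.}~\cite{BDFKNR}, Balcan
{\em et al.}~\cite{BCIW}, and Cohavi and Dobzinski~\cite{CD}. The lower
bounds for such sketches count functions that have no short description.
Counting is of no use here, because the theory is itself a short and exact
description of its cost function.

Without preprocessing, minimum abduction from acyclic definite Horn
theories is the problem of finding a minimum satisfying assignment of a
monotone circuit. Alekhnovich {\em et al.}~\cite{ABMP} and Dinur and
Safra~\cite{DS} proved it \np-hard to approximate within
$2^{\log^{1-o(1)}N}$. Charikar, Naamad, and Wirth~\cite{CNW} obtained
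$N^{1/3-\epsilon}$ from a conjecture on planted dense subgraphs.
Umans~\cite{Um} used dispersers to prove \np-hardness within a polynomial
factor when the circuit computes a monotone function but may contain
negations, which definite clauses do not provide. Recent accounts are
in~\cite{CMV,GLRZ}, and the version for functional dependencies is studied
in~\cite{NNT}. These ratios are too small to show that preprocessing
helps, which is why we include Theorem~\ref{nocomp}. Approximation with
preprocessing has been studied for lattices and codes~\cite{FM,AR} and for
constraint satisfaction~\cite{FJ}. We know of no earlier result of this
kind for abduction. Our proofs do not use the PCP theorem.

\section{Preliminaries}

The part of an abduction problem that is known in advance is a
{\em domain} $\D=\langle H,O,T\rangle$. Here $T$ is a set of propositional
clauses, $H$ is a set of variables called hypotheses, and $O$ is a set of
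variables called observables. An {\em observation} is a set
$M\subseteq O$. An {\em explanation} of $M$ is a set $S\subseteq H$ such
that $S\cup T$ is consistent and $S\cup T\models M$.

In a weighted domain each hypothesis has a positive integer weight, and
$w(S)$ is the total weight of $S$. In an unweighted domain $w(S)=|S|$.
These cases are called penalization and $\le$-preference in~\cite{LS}. We
define
\[
\cost(M)=\min\{w(S)\mid S\mbox{ is an explanation of }M\},
\]
with $\cost(M)=\infty$ if $M$ has no explanation.

The {\em size} $N$ of a domain is $|H|+|O|$ plus the number of occurrences
of literals in $T$, plus the number of bits of the weights if there are
any. We write $m=|O|$. In~\cite{LS} every variable may be observed.
Declaring all variables observable at most doubles $N$, so our results in
terms of $N$ hold in that setting too.

\begin{definition}
A domain is {\em conflict-free} if $H\cup T$ is consistent.
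\end{definition}

In a conflict-free domain, a union of explanations explains the union of
the observations. The cost is therefore {\em monotone} and
{\em subadditive}:
\[
\cost(M)\le\cost(M\cup M')\le\cost(M)+\cost(M').
\]
In particular, $M$ has an explanation if and only if each of its elements
has one. Some restriction of this kind is necessary. For general Horn
theories the existence of an explanation is already
incompilable~\cite{LS}, so no ratio at all can be guaranteed unless
$\np\subseteq\p/\poly$.

A {\em definite Horn} clause has the form
$x_1\wedge\cdots\wedge x_j\to y$ with $j\ge0$. Its body is
$\{x_1,\ldots,x_j\}$ and its head is $y$. If $T$ is definite Horn, the
variables implied by $S\cup T$ are those obtained by forward chaining; we
say that they are {\em derived} from $S$. The theory is {\em acyclic} if
its variables can be ordered so that each head comes after its body. Our
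lower bounds hold for the following restricted domains.

\begin{definition}
A domain is {\em plain} if it is unweighted, $T$ is an acyclic set of
definite Horn clauses of at most three literals, $H\cap O=\emptyset$, no
hypothesis is a head, and no observable occurs in a body.
\end{definition}

We write clauses with long bodies freely. They can be split by means of
new variables, with a linear increase in size and no effect on which of
the old variables are derived.

\section{Approximation and Compilability}

As in~\cite{CDLS,LS}, the preprocessing phase may take any amount of time,
and only the length of its result is limited.

\begin{definition}[Approximate compilation]
A {\em compilation with ratio $\rho$} for a class of conflict-free domains
consists of a function $P$ from domains to strings and an on-line
algorithm. Given $P(\D)$ and $M$, the algorithm returns an explanation of
weight at most $\rho\cdot\cost(M)$, or correctly reports that $M$ has no
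explanation. The compilation is {\em polynomial} if the length of $P(\D)$
and the on-line time are polynomial in $N$.
\end{definition}

The ratio may depend on $\D$ and $M$. The on-line algorithm has random
access to $P(\D)$, which matters only when this string is very long.
Recognizing the observations with no explanation is no burden, since $P$
can list the observables that have none.

All our lower bounds, except the one for incomplete compilation, apply
also to the easier task of {\em estimation}. There the algorithm only
returns a value $v$ with $\cost(M)\le v\le\rho\cdot\cost(M)$.

Two ratios are immediate. The table of Example~\ref{heating} gives ratio
$|M|$ on nonempty observations. For plain domains, ratio $|H|$ needs no
preprocessing: return $\emptyset$ if it is an explanation, and otherwise
try $H$.

To rule out a compilation we reduce a language in \np\ to abduction, in
such a way that the domain depends only on the length of the input. The
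compiled domain can then serve as advice, and the language is in
$\p/\poly$. This is the argument of~\cite{SK,CDLS}. Recall that
$\np\subseteq\p/\poly$ implies the collapse of the polynomial
hierarchy~\cite{KL}.

\section{Compilability of Abduction: Upper Bounds}

The table of Example~\ref{heating} performs badly when one cheap cause,
like the boiler, explains many symptoms. However, a cheap cause can
explain many {\em new} symptoms only a few times before the symptoms run
out. We can afford to assume all the causes found in this way.

\begin{theorem}
\label{upper}
For every integer $r\ge1$, possibly depending on the domain,
conflict-free domains have a compilation with ratio $3r$, length
$(er^2)^{\lceil m/r^2\rceil}\poly(N)$, and on-line time $\poly(N)$.
\end{theorem}

\proof We may assume that $m\ge1$ and that every observable has an
explanation. Let $b=\lceil m/r^2\rceil$. Store an optimal explanation of
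each set of at most $b$ observables. There are at most
$(em/b)^b\le(er^2)^b$ such sets.

Let $c$ range over the powers of two, from $1$ to the first that is at
least $w(H)$. For each $c$ build a set $U_c$, which is initially empty. As
long as some $X\subseteq O\setminus U_c$ has $|X|>m/r$ and
$\cost(X)\le c$, add $X$ to $U_c$. This happens fewer than $r$ times, so
$\cost(U_c)\le rc$. Store $U_c$ and an optimal explanation of it. Store
the weights as well.

Given $M$, return $\emptyset$ if all its elements have cost zero.
Otherwise consider each $c$ with $|M\setminus U_c|\le m/r$. Split
$M\setminus U_c$ into at most $r$ sets of size at most $b$, and take the
union of their stored explanations with that of $U_c$. Each such union
explains $M$. Return the lightest.

Consider the value of $c$ with $\cost(M)\le c<2\,\cost(M)$. The set
$M\setminus U_c$ has cost at most $c$ and was not added to $U_c$, so its
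size is at most $m/r$. The corresponding union has weight at most
$rc+r\,\cost(M)\le3r\,\cost(M)$.~\qed

Taking $r=\lceil\sqrt m\,\rceil$ gives the following.

\begin{corollary}
\label{root}
Conflict-free domains, weighted or not, have a polynomial compilation with
ratio $3\lceil\sqrt m\,\rceil=O(\sqrt N)$.
\end{corollary}

The theory need not be Horn for this result. When it is definite Horn, the
preprocessing can be carried out in polynomial time with an oracle for
satisfiability.

\section{Compilability of Abduction: The Definite Horn Case}

In this section we prove that the exponent in Corollary~\ref{root} cannot
be lowered, even for plain domains, unless $\np\subseteq\p/\poly$.

\subsection{The Method}

We would like a theory in which the only way to explain anything is to buy
models of a given formula $\psi$, all at the same price, where each model
explains a prescribed set of observables. The obstacle is monotonicity. If
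a model is encoded by one hypothesis for each true literal, then twice the
price of one model buys all the hypotheses.

We therefore encode a string by many hash values, chosen so that the
encodings of different strings are almost disjoint. A cheap set of
hypotheses then contains the encodings of only a few strings. The theory
has to recover these strings and test them against $\psi$. It must do so
without negation, and it cannot have a variable for each string.

Two devices make this possible. First, we encode every prefix of the
string, so that a short list of candidates can be extended one bit at a
time and pruned after each step. Second, the theory refers to a candidate
by a short fingerprint. If two candidates share a fingerprint, their
properties get mixed, but this can only cause {\em more} variables to be
derived. We run the computation once for each fingerprint function and
take the conjunction of the results. One run without collisions is then
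enough to make the outcome correct.

Growing a list of prefixes is familiar from list decoding~\cite{GL}. A
conjunction over hash functions, one of which is injective, was used by
Marx~\cite{Ma} for parameterized inapproximability of monotone circuits.
Creating a gap by an expanding encoding of witnesses goes back to
Umans~\cite{Um}.

The resulting theory is of polynomial size, but it is far too large to
give the exponent $1/2$. A product construction then makes this overhead
negligible.

\subsection{From Covering to Abduction}

The hash functions come from the following result of Guruswami, Umans, and
Vadhan~\cite[Theorem~3.3]{GUV}. Let $E$ be an irreducible polynomial of
degree $s$ over $\F_q$, and let $\theta\ge2$ and $\ell\ge1$ be integers.
For a polynomial $f$ of degree less than $s$ and for $j\in\F_q$, put
\[
\Gamma_j(f)=\big(f(j),\ (f^{\theta}\bmod E)(j),\ \ldots,\
(f^{\theta^{\ell-1}}\bmod E)(j)\big)\in\F_q^\ell.
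\]
Then every set $B$ of at most $\theta^\ell$ such polynomials satisfies
\[
\sum_{j\in\F_q}|\Gamma_j(B)|\ \ge\ \big(q-(s-1)(\theta-1)\ell\big)\,|B|.
\]
We use the version that is linear over $\F_2$, as in~\cite{Ch}.

\begin{lemma}
\label{expander}
Given integers $s,\ell\ge1$ and $K\ge2$, and $0<\eta\le1/4$, there are a
power of two $q\le4s\ell K^{1/\ell}/\eta$ and $q$ maps
$\Gamma_j:\F_2^s\to\F_q^\ell$, linear over $\F_2$, such that every
$B\subseteq\F_2^s$ satisfies
\[
\sum_j|\Gamma_j(B)|\ \ge\ (1-\eta)\,q\,\min(|B|,K).
\]
Their matrices can be computed in time polynomial in $s$ and $q^\ell$.
\end{lemma}

\proof Let $\theta$ be the least power of two with $\theta\ge K^{1/\ell}$,
and $q$ the least power of two with $q\ge s\ell\theta/\eta$. The
polynomial $E$ can be found in deterministic polynomial time~\cite{Sh}.
Regard a vector of $\F_2^s$ as a polynomial with coefficients $0$ and $1$.
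Raising to a power of two is additive in characteristic two, so the maps
$\Gamma_j$ are linear. Apply the quoted result to a subset of $B$ of size
$\min(|B|,K)$.~\qed

The problem we want abduction to simulate is the following.

\begin{definition}[Covering system]
A {\em covering system} consists of a 3CNF formula $\psi$ over $s\ge1$
variables, a set $O$, and, for each $o\in O$, a linear map
$\Lambda_o:\F_2^s\to\F_2^d$ and a vector $b_o\in\F_2^d$. A model $z$ of
$\psi$ {\em covers} $o$ if $\Lambda_o(z)=b_o$. For $M\subseteq O$, we
denote by $\cov(M)$ the least number of models that together cover all
elements of $M$, or $\infty$ if this is impossible.
\end{definition}

Fix a covering system, integers $R,\ell\ge1$, and $0<\eta\le1/4$. Put
\[
W=\lceil s/\eta\rceil,\qquad K=RW,\qquad k=q(s+W),
\]
where $q$ and the maps $\Gamma_j$ are given by Lemma~\ref{expander}. The
number $k$ will be the price of a model.

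Let $p$ be a prime with $2s^2K^2<p\le4s^2K^2$. For $a\in\F_p$, the
{\em fingerprint} of a string $x\in\{0,1\}^i$ is
\[
F_a(x)=x_1a+x_2a^2+\cdots+x_ia^i\in\F_p.
\]
For each clause $\gamma$ of $\psi$, let $\Pi_\gamma$ be the projection of
$\F_2^s$ onto the variables of $\gamma$. Let $\cal L$ be the collection of
all the linear maps $\Gamma_j$, $\Lambda_o$, and $\Pi_\gamma$. We apply
them to strings shorter than $s$ by appending zeros. The $i$-th unit
vector is denoted by ${\bf e}_i$.

The theory has a variable $h[i,j,v]$ for each $1\le i\le s$, $j\in\F_q$,
and $v\in\F_q^\ell$. It states that a prefix of length $i$ is allowed to
have the value $v$ under $\Gamma_j$. For $i<s$ this variable is a
hypothesis. The last level is made more expensive: each $h[s,j,v]$ is the
head of a single clause, whose body consists of $W$ hypotheses that occur
nowhere else. There are no other hypotheses, so $|H|\le kq^\ell$.

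The remaining clauses are listed below. The variable $\vlive[a,i,u]$
states that a prefix of length $i$ with fingerprint $u$ has survived the
pruning. The variable $\vval[a,i,u,\Lambda,v]$ states that a candidate of
length $i$ with fingerprint $u$ is mapped to $v$ by $\Lambda$. The indices
range over all $a,u\in\F_p$, $1\le i\le s$, $b\in\{0,1\}$,
$\Lambda\in\cal L$, $j\in\F_q$, $o\in O$, clauses $\gamma$ of $\psi$, and
vectors $v$ in the codomain of the map concerned.
\begin{gather}
\vlive[a,0,0],\qquad \vval[a,0,0,\Lambda,0] \label{r0}\\
\begin{split}
&\vlive[a,i-1,u]\wedge\vval[a,i-1,u,\Lambda,v]\\
&\qquad\qquad\to\vval[a,i,u+ba^i,\Lambda,v+b\Lambda({\bf e}_i)]
\end{split}\label{r1}\\
\vval[a,i,u,\Gamma_j,v]\wedge h[i,j,v]\to\vpass[a,i,u,j] \label{r2}\\
\textstyle\bigwedge_j\vpass[a,i,u,j]\to\vlive[a,i,u] \label{r3}\\
\vval[a,s,u,\Pi_\gamma,v]\to\vsat[a,u,\gamma]
 \qquad\mbox{if $v$ satisfies $\gamma$} \label{r4}\\
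\textstyle\vlive[a,s,u]\wedge\vval[a,s,u,\Lambda_o,b_o]\wedge
 \bigwedge_\gamma\vsat[a,u,\gamma]\to\vseen[a,o] \label{r5}\\
\textstyle\bigwedge_a\vseen[a,o]\to o \label{r6}
\end{gather}
After splitting the long bodies, this is a plain domain.

To analyze it, fix $S\subseteq H$. We define sets $C_i$ of candidates and
$B_i$ of survivors. Both $C_0$ and $B_0$ contain only the empty string.
For $1\le i\le s$,
\begin{eqnarray*}
C_i&=&B_{i-1}\times\{0,1\},\\
B_i&=&\{x\in C_i\mid h[i,j,\Gamma_j(x)]
 \mbox{ is derived from $S$ for all }j\}.
\end{eqnarray*}
These sets do not depend on $a$. The next two lemmas show that the theory
computes them, provided that they are small.

\begin{lemma}
\label{complete}
If $B_s$ contains a model of $\psi$ that covers $o$, then $o$ is derived
from $S$.
\end{lemma}

\proof Fix $a$. We show by induction on $i$ that
$\vval[a,i,F_a(x),\Lambda,\Lambda(x)]$ is derived for all $x\in C_i$ and
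$\Lambda\in\cal L$, and that $\vlive[a,i,F_a(x)]$ is derived for all
$x\in B_i$.

For $i=0$ these are the facts~(\ref{r0}). For $i\ge1$, write $x\in C_i$ as
$x'b$ with $x'\in B_{i-1}\subseteq C_{i-1}$. We have
$F_a(x)=F_a(x')+ba^i$ and $\Lambda(x)=\Lambda(x')+b\Lambda({\bf e}_i)$, so
(\ref{r1}) gives the first claim. If $x\in B_i$, then (\ref{r2}) and
(\ref{r3}) give the second.

If $z\in B_s$ is a model that covers $o$, then (\ref{r4}) and (\ref{r5})
with $u=F_a(z)$ derive $\vseen[a,o]$. This holds for every $a$, so
(\ref{r6}) derives $o$.~\qed

\begin{lemma}
\label{sound}
Suppose that $|B_i|\le K$ for all $i$. If $o$ is derived from $S$, then
$B_s$ contains a model of $\psi$ that covers $o$.
\end{lemma}

\proof For distinct $x,x'\in C_i$, the difference $F_a(x)-F_a(x')$ is a
nonzero polynomial in $a$ of degree at most $s$. Each $C_i$ has at most
$2K$ elements, and hence fewer than $2K^2$ pairs. Therefore at most
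$2s^2K^2<p$ values of $a$ cause a collision in one of $C_1,\ldots,C_s$.
Fix $a$ such that $F_a$ is injective on each $C_i$. We prove two claims by
induction on $i$.
\begin{enumerate}
\item If $\vval[a,i,u,\Lambda,v]$ is derived, then some $x\in C_i$ has
$F_a(x)=u$ and $\Lambda(x)=v$.
\item If $\vlive[a,i,u]$ is derived, then some $x\in B_i$ has $F_a(x)=u$.
\end{enumerate}
Both hold for $i=0$. Let $i\ge1$.

A variable of the first kind is derived by~(\ref{r1}), from some
$\vlive[a,i-1,u']$ and $\vval[a,i-1,u',\Lambda,v']$ and for some bit $b$.
By induction there are $x'\in B_{i-1}$ and $x''\in C_{i-1}$, both with
fingerprint $u'$, such that $\Lambda(x'')=v'$. Injectivity gives $x'=x''$.
The string $x'b\in C_i$ then proves the first claim.

If $\vlive[a,i,u]$ is derived, then so is $\vpass[a,i,u,j]$ for each $j$.
By (\ref{r2}) and the first claim, for each $j$ there is $x\in C_i$ with
fingerprint $u$ such that $h[i,j,\Gamma_j(x)]$ is derived. By injectivity
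this $x$ is the same for all $j$, so it belongs to $B_i$. This proves the
second claim.

Now suppose that $o$ is derived. Then $\vseen[a,o]$ is derived, by an
instance of~(\ref{r5}) for some $u$. The second claim gives $z\in B_s$
with fingerprint $u$, and no other element of $C_s$ has this fingerprint.
By the first claim $\Lambda_o(z)=b_o$. By the first claim and~(\ref{r4}),
$z$ satisfies every clause of $\psi$.~\qed

The assumption of Lemma~\ref{sound} can only fail if $S$ is large. As a
result, the cost of an observation is essentially its covering number, as
long as this number does not exceed $R$.

\begin{theorem}
\label{simulation}
The plain domain defined above has at most $kq^\ell$ hypotheses, and every
$M\subseteq O$ satisfies
\[
(1-2\eta)\,k\,\min(R,\cov(M))\ \le\ \cost(M)\ \le\ k\,\cov(M).
\]
Its size and the time to build it are bounded by a fixed polynomial in
$s$, the length of $\psi$, $|O|$, $2^d$, $K$, and $q^\ell$.
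\end{theorem}

\proof The bounds on size and time follow from the ranges of the indices.

For a model $z$, choose the hypotheses needed to derive
$h[i,j,\Gamma_j(z_1\cdots z_i)]$ for all $i$ and $j$. There are
$q(s-1)+qW\le k$ of them, and they put $z$ in $B_s$. By
Lemma~\ref{complete} they explain everything that $z$ covers. Taking a
union over an optimal cover of $M$ proves the upper bound.

Let $S$ be any explanation of $M$. For each $i\ge1$, the number of derived
variables $h[i,j,v]$ is at least
\[
\sum_j|\Gamma_j(B_i)|\ \ge\ (1-\eta)\,q\,\min(|B_i|,K).
\]
Each of them accounts for its own element of $S$, and for $W$ elements of
its own if $i=s$. If $|B_i|>K$ for some $i$, then
$|S|\ge(1-\eta)qK=(1-\eta)qWR$. Otherwise Lemma~\ref{sound} gives
$\cov(M)\le|B_s|\le K$, and the last level gives
$|S|\ge(1-\eta)qW\cov(M)$.

Finally, $s\le\eta W$ implies $qW\ge k/(1+\eta)\ge(1-\eta)k$. Since
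$(1-\eta)^2\ge1-2\eta$, the lower bound follows in both cases.~\qed

\subsection{Powers of a Domain}

Composing a monotone circuit with itself is a known way of enlarging a
gap~\cite{ABMP}. We need a version with many observables. Its useful
feature is that the size of the theory enters only once, while the numbers
of hypotheses and observables are raised to a power.

\begin{lemma}
\label{power}
Let $\D=\langle H,O,T\rangle$ be a plain domain of size $N$, and let
$t\ge1$ be a constant. One can build in polynomial time a plain domain
$\D^t$ with hypotheses $H^t$, observables $O^t$, and size at most
$t\max(|H|,|O|)^{t-1}N$. Its cost function $\cost_t$ satisfies, for every
$M\subseteq O$ and $\lambda>0$:
\begin{enumerate}
\item $\cost_t(M^t)\le\cost(M)^t$;
\item if $\cost(M')\ge\lambda|M'|$ for all $M'\subseteq M$, then
$\cost_t(M^t)\ge(\lambda|M|)^t$.
\end{enumerate}
\end{lemma}

\proof Take a variable for each tuple in the disjoint sets
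$V_i=O^i\times H^{t-i}$, for $0\le i\le t$. For each $1\le i\le t$,
$\alpha\in O^{i-1}$, and $\beta\in H^{t-i}$, include a copy of $T$. In
this copy $h\in H$ is renamed $(\alpha,h,\beta)\in V_{i-1}$, $o\in O$ is
renamed $(\alpha,o,\beta)\in V_i$, and all other variables are new. There
are at most $t\max(|H|,|O|)^{t-1}$ copies, which gives the bound on size.

Since $\D$ is plain, so is $\D^t$, and $(\alpha,o,\beta)$ can be a head
only in the copy indexed by $i,\alpha,\beta$. Hence, starting from any
subset of $V_0$,
\begin{equation}
\label{line}
(\alpha,o,\beta)\mbox{ is derived}\quad\mbox{iff}\quad
\{h\mid(\alpha,h,\beta)\mbox{ is derived}\}\cup T\models o.
\end{equation}

Let $S$ explain $M$ in $\D$. By~(\ref{line}) and induction on $i$, all of
$M^i\times S^{t-i}$ is derived from $S^t$. This proves the first claim.

For the second, fix an explanation of $M^t$. Let $n_i$ be the number of
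variables in $M^i\times H^{t-i}$ derived from it. Thus $n_0$ is its size,
and $n_t=|M|^t$. Fix $i\ge1$, $\alpha\in M^{i-1}$, and
$\beta\in H^{t-i}$, and let
\[
S'=\{h\in H\mid(\alpha,h,\beta)\mbox{ is derived}\},\quad
M'=\{o\in M\mid(\alpha,o,\beta)\mbox{ is derived}\}.
\]
By~(\ref{line}), $S'$ explains $M'$ in $\D$, so $|S'|\ge\lambda|M'|$.
Summing over $\alpha$ and $\beta$ gives $n_{i-1}\ge\lambda n_i$. Therefore
$n_0\ge\lambda^t|M|^t$.~\qed

\subsection{The Threshold}

We encode an input as the graph of a polynomial, as in the superimposed
codes of Kautz and Singleton~\cite{KS}. Such a graph has $Q$ points in a
plane of $Q^2$ points, which is where the square root comes from.

\begin{lemma}
\label{base}
For every $L\in\np$ and $0<\delta<1$ there is a constant $c$ with the
following property. From $n\ge1$ alone one can compute, in time
$\poly(n)$, integers $Q\ge n$ and $k\ge1$ and a plain domain $\D_n$ of
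size at most $Q^c$, with $|O|=Q^2$ and $|H|\le Q^{1+\delta}$. From
$y\in\{0,1\}^n$ one can compute in polynomial time an observation $M_y$ of
$Q$ elements such that:
\begin{enumerate}
\item if $y\in L$, then $\cost(M_y)\le k$;
\item if $y\notin L$, then $\cost(M')\ge kQ^{-\delta}|M'|$ for all
$M'\subseteq M_y$.
\end{enumerate}
\end{lemma}

\proof The Cook--Levin construction gives a 3CNF formula $\psi$, over
$s\ge n$ variables and of size $\poly(n)$, such that $y\in\{0,1\}^n$ is in
$L$ if and only if it is a prefix of a model of $\psi$. Put
\[
\ell=\lceil2/\delta\rceil,\qquad A=5s\,(16s\ell)^{\ell+1}(4s)^2,
\]
and let $Q=2^d$ be the least power of two with $Q\ge A^\ell$. Then $Q$ is
polynomial in $n$, and $2n\le A\le Q^{1/\ell}\le Q^\delta$.

For a string $z$ of length at least $n$, let
$P_z(X)=\sum_{i=1}^nz_iX^{i-1}\in\F_Q[X]$. Let $O=\F_Q\times\F_Q$, and let
a model $z$ cover $(\alpha,\beta)$ if $P_z(\alpha)=\beta$. The map
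$z\mapsto P_z(\alpha)$ is linear over $\F_2$, so this is a covering
system. Let $\D_n$ and $k$ be given by Theorem~\ref{simulation} with
$R=Q$, $\eta=1/4$, and the above $\ell$.

We have $W=4s$, $K=4sQ$, $k=5sq$, and $q\le16s\ell(4sQ)^{1/\ell}$. Hence
\[
|H|\le5s\,q^{\ell+1}\le A\,Q^{1+1/\ell}\le Q^{1+2/\ell}\le Q^{1+\delta}.
\]
All parameters are polynomial in $n$, so the size of $\D_n$ is at most
$Q^c$ for some constant $c$.

Let $M_y=\{(\alpha,P_y(\alpha))\mid\alpha\in\F_Q\}$. If $y\in L$, one
model covers all of $M_y$, so $\cost(M_y)\le k$. If $y\notin L$, then
$P_z\ne P_y$ for every model $z$, and $z$ covers fewer than $n$ elements
of $M_y$. For $M'\subseteq M_y$, both $\cov(M')$ and $R$ are then at least
$|M'|/n$. Theorem~\ref{simulation} gives
$\cost(M')\ge k|M'|/(2n)\ge kQ^{-\delta}|M'|$.~\qed

We can now prove the main result. It also shows that the exponents of the
two immediate ratios, $|H|$ and $|M|$, cannot be lowered.

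\begin{theorem}
\label{main}
Let $0<\epsilon<1/2$. Plain domains have a polynomial compilation with
ratio
\[
\max\big(N^{1/2-\epsilon},\ |H|^{1-\epsilon},\ |M|^{1-\epsilon}\big)
\]
if and only if $\np\subseteq\p/\poly$. The same holds for estimation.
\end{theorem}

\proof If $\np\subseteq\p/\poly$, optimal explanations in plain domains
are computed by circuits of polynomial size. The compilation can output
such a circuit.

For the converse, let $L\in\np$ and $\delta=\epsilon/3$, and apply
Lemma~\ref{base}. Fix an integer $t\ge(c+1)/\delta$, and let $n$ be large
enough that $Q\ge t$. Consider the domain $\D_n^t$ and the observation
$M_y^t$, and put $g=Q^{(1-\delta)t}$. Lemma~\ref{power} with
$\lambda=kQ^{-\delta}$ gives
\begin{equation}
\label{gap}
y\in L\ \Rightarrow\ \cost_t(M_y^t)\le k^t,\qquad
y\notin L\ \Rightarrow\ \cost_t(M_y^t)\ge g\,k^t.
\end{equation}

The size of $\D_n^t$ is at most $tQ^{2t+c}\le Q^{(2+\delta)t}$. It has at
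most $Q^{(1+\delta)t}$ hypotheses, and the observation has $Q^t$ elements.
Each of the numbers
\[
(2+\delta)(1/2-3\delta),\qquad(1+\delta)(1-3\delta),\qquad1-3\delta
\]
is less than $1-\delta$. The ratio in the statement is therefore less than
$g$ on these instances. By~(\ref{gap}), the weight or value returned
on-line is less than $gk^t$ exactly when $y\in L$.

The domain $\D_n^t$ depends only on $n$ and has size $\poly(n)$. Its
compiled form is thus polynomial advice with which $L$ can be decided in
polynomial time.~\qed

Most of $\D_n^t$ is there because the observation is not known in advance.
If the domain may depend on the input, that part can be dropped and the
gap stays the same.

\begin{theorem}
\label{nocomp}
Let $0<\epsilon<1$. Unless $\p=\np$, no polynomial-time algorithm, given a
plain domain and an observation, estimates the cost within ratio
$N^{1-\epsilon}$.
\end{theorem}

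\proof Choose $\delta$ and $t$ as in the previous proof. Before taking the
power, replace $\D_n=\langle H,O,T\rangle$ by $\langle H,M_y,T\rangle$.
This domain is plain and gives the same cost to all subsets of $M_y$, so
(\ref{gap}) still holds. Its $t$-th power has size
$N\le tQ^{(1+\delta)t+c}\le Q^{(1+2\delta)t}$. Since
$(1+2\delta)(1-3\delta)<1-\delta$, we have $N^{1-\epsilon}<g$.~\qed

\section{Compilability of Abduction: Exponential and Incomplete
Compilation}

We now relax the requirements on the compilation, first on its length and
then on the observations it has to handle.

\subsection{Exponential Compilation}

For $2\le r\le\sqrt m$, ratio $r$ can be achieved with length
$2^{O((m/r^2)\log r)}\poly(N)$ and polynomial on-line time. This follows
from Theorem~\ref{upper} with parameter $\lfloor r/3\rfloor$, or from the
full table if $r<3$. To obtain a lower bound, we show that an observation
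can carry an instance of $\Omega(m/r^2)$ bits whose answer survives
approximation within $r$. Circuits receive an observation as its
characteristic vector, and the size of a circuit includes its inputs.

\begin{theorem}
\label{embed}
Let $f:\{0,1\}^n\to\{0,1\}$ have a nondeterministic circuit of size
$\sigma$, and let $r\ge1$ be an integer. There is a plain domain of size
$\poly(\sigma,r)$, with at most $108r^2n$ observables, that has the
following property. If a circuit of size $Z$ estimates its cost function
within ratio $r$, then $f$ has a deterministic circuit of size
$Z+\poly(\sigma,r)$.
\end{theorem}

\proof Let $R=3r$, and let $Q=2^d$ satisfy $6R\le Q<12R$. Choose $Rn$
linear maps $\lambda_i:\F_2^n\to\F_2^d$ independently and uniformly at
random. For a fixed nonzero vector, the probability that at least $n$ of
them vanish on it is at most
\[
\binom{Rn}{n}Q^{-n}\le(eR/Q)^n<2^{-n}.
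\]
We can therefore fix the maps so that any two distinct vectors have the
same image under fewer than $n$ of them.

Let $O=\{1,\ldots,Rn\}\times\F_2^d$. It has fewer than $12R^2n=108r^2n$
elements. For $y\in\{0,1\}^n$ let
$M_y=\{(i,\lambda_i(y))\mid1\le i\le Rn\}$. Let $\psi$ be a 3CNF formula
of size $O(\sigma)$ such that the prefixes of length $n$ of its models are
exactly the strings $y$ with $f(y)=1$. Let a model with prefix $y$ cover
the elements of $M_y$. This is a covering system. Apply
Theorem~\ref{simulation} to it with the above $R$, $\ell=1$, and
$\eta=1/4$.

If $f(y)=1$, then $\cost(M_y)\le k$. If $f(y)=0$, each model covers fewer
than $n$ of the $Rn$ elements of $M_y$. Then $\cov(M_y)\ge R$ and
$\cost(M_y)\ge kR/2>rk$. Hence $f(y)$ is computed by forming $M_y$,
estimating its cost, and comparing the estimate with $rk$.~\qed

\begin{corollary}
\label{tradeoff}
Assume that some language in $\np/\poly$ requires circuits of size
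$2^{\Omega(n)}$ for all large $n$. Then there is a constant $C$ such that,
for all large $m$ and all integers $r\ge1$ with $m/r^2\ge C\log m$, some
plain domain with $m$ observables and size $\poly(m)$ requires circuits of
size $2^{\Omega(m/r^2)}$ for estimation within ratio $r$. Every
compilation with ratio $r$ has length or on-line time $2^{\Omega(m/r^2)}$
on these domains.
\end{corollary}

\proof Apply Theorem~\ref{embed} with $n=\lfloor m/(108r^2)\rfloor$, and
add unused observables until there are $m$. This gives
$Z\ge2^{\Omega(n)}-\poly(m)$, and the second term is negligible if $C$ is
large enough. A compiled string and an on-line algorithm can be simulated
by a circuit of size polynomial in $m$, the length of the string, and the
running time.~\qed

A slightly weaker bound follows from the nonuniform exponential time
hypothesis, in the form that 3SAT with $v$ variables and $O(v)$ clauses
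requires circuits of size $2^{\Omega(v)}$ for all large $v$. Such formulae
are encoded by $O(v\log v)$ bits. The same proof then gives
$2^{\Omega(m/(r^2\log m))}$, provided that $m/r^2\ge C\log^2m$.

Under either assumption, for fixed $0<\gamma<1$ and domains of a
sufficiently large polynomial size in $m$, the best ratio achievable with
length and on-line time $2^{m^\gamma}$ is $m^{(1-\gamma)/2+o(1)}$.

\subsection{Incomplete Compilation}

A compilation could be useful even if it handled only some of the
observations that actually occur. We let it know how they are distributed.

\begin{definition}[Incomplete compilation]
An {\em incomplete compilation with ratio $\rho$} for a class of domains
consists of a polynomial $\pi$ and a polynomial-time on-line algorithm
with the following property. For every domain in the class and every
distribution $\mu$ on its explainable observations, there is a string of
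length at most $\pi(N)$ with which the algorithm returns an explanation of
weight at most $\rho\cdot\cost(M)$ with probability at least $1/\pi(N)$
over $M\sim\mu$. Its other answers are arbitrary.
\end{definition}

A covering argument in the style of Adleman~\cite{Ad} shows that this
freedom does not improve the ratio.

\begin{theorem}
\label{incomplete}
If a class of definite Horn domains has an incomplete compilation with
ratio $\rho$, then it has a polynomial compilation with ratio $\rho$. In
particular, for $0<\epsilon<1/2$, plain domains have no incomplete
compilation with ratio $N^{1/2-\epsilon}$ unless $\np\subseteq\p/\poly$.
\end{theorem}

\proof Say that a string {\em serves} $M$ if it leads the algorithm to an
explanation of weight at most $\rho\cdot\cost(M)$. Repeatedly take the
string for the uniform distribution on the explainable observations not
yet served. Each round removes at least a fraction $1/\pi(N)$ of them.
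After $\lceil m\pi(N)\rceil$ rounds at most $2^me^{-m}<1$ remain.

Store all these strings together with the domain. Given $M$, check by
forward chaining that it is explainable. Then run the algorithm with each
string, discard the answers that are not explanations, and return the
lightest of the others. The last claim follows from
Theorem~\ref{main}.~\qed

\section{Expressibility}

In a definite Horn domain, the set of explanations of an observation is
recognized by a monotone circuit of polynomial size. This is a severe
limitation, since some monotone functions in \p\ require exponentially
large monotone circuits~\cite{Ta}. We show that the {\em costs} of the
observations are subject to no comparable limitation.

\begin{definition}
A function $f$ from the subsets of $O$ to the nonnegative integers is a
{\em covering function} if $f(\emptyset)=0$ and $f$ is monotone and
subadditive. It has a {\em verifier of size $\sigma$} if, for some $b$,
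its values are less than $2^b$ and a nondeterministic circuit of size
$\sigma$ accepts exactly the pairs $(M,c)$ such that $c$ is a number of
$b$ bits and $f(M)\le c$.
\end{definition}

For example, fix a connected graph with vertex set $O$. The chromatic
number of the subgraph induced by $M$ is a covering function with a
verifier of polynomial size. So is the least number of edges needed to
connect $M$ to a fixed root.

\begin{theorem}
\label{express}
\mbox{}
\begin{enumerate}
\item If all observables of a weighted definite Horn domain of size $N$
are explainable, its cost function is a covering function with a verifier
of size $\poly(N)$.
\item Let $f$ be a covering function on $O$ with a verifier of size
$\sigma$, and let $0<\epsilon<1$. There are an integer $k\ge1$ and a
weighted acyclic definite Horn domain with observables $O$ and size
$\poly(\sigma,1/\epsilon)$ such that, for all $M\subseteq O$,
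\[
(1-\epsilon)\,k\,f(M)\ \le\ \cost(M)\ \le\ (1+\epsilon)\,k\,f(M).
\]
The domain can be made unweighted with size
$\poly(\sigma,1/\epsilon,f(O))$.
\end{enumerate}
\end{theorem}

\proof For the first claim, the verifier guesses an explanation, checks
its weight, and runs forward chaining.

For the second, let $\eta=\epsilon/4$. Call {\em thresholds} the numbers
$\lfloor(1+\eta)^j\rfloor$ for $j=0,1,\ldots$, up to the first that is at
least $f(O)$. There are $O(\sigma/\eta)$ of them. For every integer $v$
with $1\le v\le f(O)$, some threshold lies between $v$ and $(1+\eta)v$.

For each threshold $c$ we define a covering system on
\[
O_c=\{o\in O\mid f(\{o\})\le c\}.
\]
The verifier gives a 3CNF formula $\psi_c$ whose first $m$ variables
describe a set $X\subseteq O$, such that this description extends to a
model if and only if $f(X)\le c$. The model covers $o\in O_c$ if the bit
for $o$ is $1$. By padding, all $\psi_c$ have the same number of
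variables. Apply Theorem~\ref{simulation} to each system with $R=m$,
$\ell=1$, and the above $\eta$. The number $k$ is the same for all of
them.

Give weight $c$ to the hypotheses of the domain for $c$. Take the union of
these domains, letting them share only observables, and add the fact $o$
whenever $f(\{o\})=0$. The result is acyclic and definite Horn, and has
size $\poly(\sigma,1/\epsilon)$.

We first bound the cost from above. If $f(M)=0$, all elements of $M$ are
facts, and $\cost(M)=0$. Otherwise take a threshold with
$f(M)\le c\le(1+\eta)f(M)$. By monotonicity $M\subseteq O_c$, and one
model of $\psi_c$ covers $M$. Hence $\cost(M)\le kc\le(1+\eta)kf(M)$.

For the lower bound, let $S$ explain $M$, and let $S_c$ be its part in the
domain for $c$. No observable occurs in a body, so the domains do not
interact. Thus $M$ is the union of a set $M_0$ of facts, with $f(M_0)=0$,
and of sets $M_c\subseteq O_c$ explained by $S_c$ in the domain for $c$.
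Write $\cov_c$ for the covering number in the system for $c$. Monotonicity
and subadditivity give $f(M_c)\le c\,\cov_c(M_c)$. Since
$M_c\subseteq O_c$, we also have $f(M_c)\le cm$. By
Theorem~\ref{simulation},
\[
w(S_c)=c\,|S_c|\ \ge\ (1-2\eta)\,k\,c\,\min(m,\cov_c(M_c))
\ \ge\ (1-2\eta)\,k\,f(M_c).
\]
Summing over $c$ and using subadditivity gives $w(S)\ge(1-2\eta)kf(M)$.

To remove the weights, turn each hypothesis of weight $c$ into an ordinary
variable implied by the conjunction of $c$ new hypotheses. All thresholds
are at most $2f(O)+1$, which gives the stated size.~\qed

When the values of $f$ are polynomially bounded, we may take
$\epsilon=1/(2f(O)+2)$. Then $f(M)$ is exactly the integer nearest to
$\cost(M)/k$, for all $M$, in a single unweighted domain of polynomial
size.

\section{Conclusions}

Assuming $\np\not\subseteq\p/\poly$, preprocessing does not make minimum
abduction tractable, but it does make it easier to approximate. For
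definite Horn theories with unit weights, the exponent of the best ratio
is $1$ without preprocessing and $1/2$ with it. The exponent $1/2$ is also
optimal for the class of all conflict-free domains, weighted or not. The
compilation that attains it uses only monotonicity and subadditivity of
the cost. Theorem~\ref{express} explains why the Horn form offers nothing
more: up to scaling and a small error, these two properties and the
existence of a verifier are all that it guarantees.

Some questions remain open. The bounds for exponential compilation differ
by a factor $\log r$ in the exponent, as do the classical bounds on
cover-free families~\cite{Fu}. These bounds are in terms of the number of
observables, and we have not proved a matching trade-off in terms of $N$.
The lower bound for incomplete compilation allows arbitrary distributions,
so it does not exclude better ratios when faults occur independently.
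Finally, our hard theories contain long chains of inference. The best
ratio for theories of small fixed depth, which are common in diagnosis,
may have a smaller exponent.

\end{document}
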